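# Learning Graphs from Noisy Linear Measurements: Exact Trade-offs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a random graph from noisy products of its symmetric matrix with Gaussian vectors, at a fixed signal-to-noise ratio. We determine the trade-off between measurements and information exactly, to leading order. For sparse graphs with independent edges of unequal probabilities, which may contain high-degree nodes, the mutual information equals a minimum cut. This gives a sharp threshold for recovering almost all edges. For sparse Erdős–Rényi graphs the threshold is exactly Fano's bound, and below it no estimator does asymptotically better than the empty graph. For dense graphs with IID weights, we prove single-letter formulas for the mutual information and the minimum mean-square error. They hold for every weight distribution with a finite fourth moment and require no high-noise assumption.

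## 1 Introduction

### 1.1 Background

Many networks can be observed only through their response to inputs. In an electric grid, for instance, currents and voltages are related by a symmetric admittance matrix. Li, Werner and Low [1] model this by the linear system

$$A=\sqrt\lambda\,BY+Z. \tag{1}$$

Here $Y$ is the unknown symmetric $n\times n$ matrix of a random graph, the $m$ rows of $B$ are known inputs, and $Z$ is noise. They ask for the minimum number $m$ of measurements.

For Gaussian $B$, they use Fano's inequality to bound $m$ from below in terms of the entropy of the graph. For Erdős–Rényi graphs without noise, they give a scheme that matches their bound up to a constant factor. Their guarantee for noisy topology identification requires the noise to vanish polynomially in $n$.

Two features make an exact answer difficult. Each edge is measured at both endpoints, so treating the columns of $Y$ separately wastes information. The same matrix $B$ also acts on every column, so the $mn$ scalar equations are far from independent. We address the following problems.

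- *Topology identification.* Exactly how many noisy measurements does a sparse graph require, and how do high-degree nodes change the answer?
- *Parameter reconstruction.* How accurately can the weights be estimated from a given number of measurements?

### 1.2 Related Work

#### 1.2.1 Graph Learning and Sketching

Sparse matrices without dense rows can be recovered from tensor-product sketches [2]. For a known sparsity pattern, degeneracy determines the number of matrix–vector products up to logarithmic factors [3]. Like [1], these results do not locate a sharp threshold.

#### 1.2.2 Exact Limits of Compressed Sensing

For one sparse vector and an IID Gaussian design, an all-or-nothing threshold is proved in [4]. Conditions indexed by subsets are familiar from support recovery [5] and from the polymatroid structure of multiple-access channels [6].

For a vector with IID entries and an IID Gaussian design, the mutual information is known exactly [7, 8]. A formula for orthogonally invariant designs was predicted in [9]. It is proved for certain matrix products in [10] and at high noise in [11]. Matrix sensing with independent sensing matrices is treated in [12], and a least-squares problem with Kronecker structure in [13].

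The design in (1), viewed as a map on the $\binom n2$ unknowns, is neither IID nor orthogonally invariant. These theorems therefore do not give its mutual information for non-Gaussian weights. Our Theorem 4.1 shows that the formula of [9], with a suitable spectrum, nevertheless holds for dense graphs.

#### 1.2.3 Proof Techniques

We adapt several known ideas:

- measurement-by-measurement Gaussian approximation [7];
- revealing random coordinates [14];
- interpolation between system sizes [15];
- the two-copy argument [16];
- Hamilton–Jacobi equations for inference [17];
- graph matrices [18].

### 1.3 Our Contributions

1. *Sparse graphs.* Theorem 3.1 shows that Fano's bound, applied to the worst set of node pairs, gives the exact mutual information. Theorem 3.2 turns this into a sharp recovery threshold.
2. *Dense weighted graphs.* Theorem 4.1 gives the mutual information and the optimal error through a one-dimensional minimization.

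The results are information-theoretic, and we do not claim efficient estimators. They concern recovery of all but a vanishing fraction of the edges. They do not cover graphs of bounded average degree.

### 1.4 Outline of the Paper

Section 2 defines the model. Sections 3 and 4 state the results and their applications. The main proofs are in the appendices.

## 2 Model and Definitions

### 2.1 Notation

Logarithms are natural. We write $\mathbb H$ for entropy, $\mathbb I$ for mutual information and $h_b$ for binary entropy. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The entrywise product is $\circ$, the $j$-th column of $Y$ is $Y_j$, and $\tau=\operatorname{tr}/n$. Positive constants $c,C$ do not depend on $n$.

### 2.2 Graphical Model

Fix a signal-to-noise ratio $s>0$.

**Definition 2.1 (Sparse ensemble).** Each pair $e$ of nodes is an edge of $G$ independently with probability $p_e$, and $Y$ is the adjacency matrix. Let $d_j=\sum_{e\ni j}p_e$, and let $d$ be the average of the $d_j$. We assume that, for some $\ell\to\infty$,

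$$\ell\le\ln(1/p_e)\le C\ell\ \text{ whenever }p_e>0,\qquad d\ge\ln n,\qquad \max_jd_j\le Cd^2 .$$

We take $\lambda=s/d$ and $m=\Theta(d\ell)$, so that $\mathbb H(G)=\Theta(mn)$.

The first condition holds, for example, if all nonzero $p_e$ lie in $[n^{-C},n^{-c}]$. The last one allows a vanishing fraction of the nodes to touch most edges.

**Definition 2.2 (Dense ensemble).** The entries of $Y$ above the diagonal are IID with a nondegenerate law $P$ that has a finite fourth moment. An atom of $P$ at zero represents absent edges. We take $\lambda=s/n$ and $m/n\to\delta\in(0,1)$.

### 2.3 Linear System of Measurements

In (1), the $m\times n$ matrices $B$ and $Z$ have IID standard Gaussian entries, and $B,Z,Y$ are independent. The diagonal of $Y$ is zero. The estimator knows $A$, $B$ and the ensemble.

**Remark 1.** Our formulas for the mutual information also hold for any diagonal with polynomially bounded second moments, such as that of a Laplacian. The diagonal affects $A_j$ only in the direction $B_j$, and these $n$ scalars carry $O(n\ln n)=o(mn)$ nats.

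### 2.4 Recovery Metrics

In the sparse ensemble, recovery is *almost exact* if the expected number of misclassified pairs is $o(nd)$. We call $m^*$ the *threshold* if, for every $\varepsilon>0$, this is possible with $(1+\varepsilon)m^*$ measurements and impossible with $(1-\varepsilon)m^*$.

In the dense ensemble we use $\mathrm{MMSE}_n=\mathbb E\operatorname{Var}(Y_{12}\mid A,B)$.

## 3 Fundamental Trade-offs

Throughout this section $G$ is drawn from a sparse ensemble.

### 3.1 Necessary Conditions

For a set $\mathcal S$ of pairs, define its entropy and its capacity by

$$\mathsf H(\mathcal S)=\sum_{e\in\mathcal S}h_b(p_e),\qquad \mathsf C(\mathcal S)=\frac12\sum_{j=1}^n\ln\Big(1+\lambda\sum_{e\in\mathcal S,\ e\ni j}p_e\Big).$$

Suppose that all pairs outside $\mathcal S$ are revealed. Then $A_{aj}$ has conditional variance at most $1+\lambda\sum_{i:ij\in\mathcal S}p_{ij}B_{ai}^2$. The Gaussian entropy bound and Jensen's inequality give

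$$\mathbb I(G;A\mid B)\le\mathsf H(\mathcal S^c)+m\,\mathsf C(\mathcal S). \tag{2}$$

When $\mathcal S$ contains all pairs, this is the argument of [1]. Smaller sets can give stronger bounds.

### 3.2 Sufficient Conditions

Our first theorem says that there is no other obstruction. Define the *deficit*

$$\mathsf D(m)=\max_{\mathcal S}\{\mathsf H(\mathcal S)-m\,\mathsf C(\mathcal S)\}.$$

**Theorem 3.1 (Minimum-cut formula).**

$$\mathbb I(G;A\mid B)=\min_{\mathcal S}\{\mathsf H(\mathcal S^c)+m\,\mathsf C(\mathcal S)\}+o(mn).$$

*Equivalently, $\mathbb H(G\mid A,B)=\mathsf D(m)+o(mn)$.*

**Theorem 3.2 (Sharp sample complexity).** *If almost exact recovery is possible from $m$ measurements, then $\mathsf D(m)=o(mn)$. Conversely, if $\mathsf D(m)=o(mn)$, then it is possible from $(1+\varepsilon)m$ measurements for every $\varepsilon>0$.*

The proofs are in Appendices B and C. Each node divides its capacity among its incident pairs. We show that one measurement is asymptotically at least as informative as separate noisy observations of all pairs at the allocated rates.

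### 3.3 Applications of Theorems 3.1 and 3.2

*1) Erdős–Rényi model.*

**Corollary 3.1.** *Let $p_e=p\to0$ with $(n-1)p\ge\ln n$. The threshold is*

$$m^*=\frac{n\,h_b(p)}{\ln(1+s)} .$$

*With $(1-\varepsilon)m^*$ measurements, every estimator misclassifies at least $(1-o(1))nd/2$ pairs in expectation, as the empty graph does.*

*Proof.* Concavity gives $\mathsf C(\mathcal S)\ge|\mathcal S|\ln(1+s)/(n-1)$, with equality for the empty and full sets. This determines $\mathsf D$ and the threshold.

Let $x_k=\frac2{nd}\sum_e\mathbb E\operatorname{Var}(Y_e\mid k\text{ measurements})$. This sequence is nonincreasing and at most $1$. Measurement $k+1$ adds at most $\frac n2\ln(1+sx_k)$ nats. By Theorem 3.1, the first $m^*$ measurements add $(1-o(1))\frac n2\ln(1+s)$ nats on average. Hence $x_k\to1$ for $k\le(1-\varepsilon)m^*$. Finally, the error probability for a bit is at least its expected posterior variance. ∎

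This threshold is half of the threshold of [4] for a single column.

*2) Graphs with high-degree nodes.*

Let $K$ nodes be hubs. Join two ordinary nodes with probability $a/n$, join an ordinary node and a hub with probability $b/K$, and never join two hubs.

**Corollary 3.2.** *Suppose that $b=\Theta(a)$, $a\ge2\ln n$, $n/a\le K=o(n)$ and $\ln(K/a)\ge c\ln(n/a)\to\infty$. The threshold is*

$$m^*=\max\left\{\frac{a\ln(n/a)}{\ln(1+\lambda a)},\ \frac{2b\ln(K/b)}{\ln(1+\lambda b)},\ \frac{a\ln(n/a)+2b\ln(K/b)}{\ln(1+\lambda a+\lambda b)}\right\}.$$

*Proof.* The hubs contribute $o(n)$ to $\mathsf C$. Up to $o(mn)$, the quantity $\mathsf H(\mathcal S)-m\mathsf C(\mathcal S)$ is therefore a sum over ordinary nodes. Each term is the same convex function of the node's two expected degrees in $\mathcal S$, which lie in $[0,a]\times[0,b]$. The maximum is at a corner, and all ordinary nodes can approach that corner simultaneously. ∎

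## 4 Dense Weighted Graphs

Let $\mathcal I_P(r)$ and $\mathrm{mmse}_P(r)$ be the mutual information and the minimum mean-square error of the scalar channel $\sqrt r\,X+N(0,1)$, where $X\sim P$.

Let $\mu_s$ be the Marchenko–Pastur limit of the spectrum of $sB^\top B/n$. Let $\nu_s$ be the law of the sum of two independent samples from $\mu_s$. For $\gamma>0$, define $r(\gamma)$ by

$$\frac1{\gamma+r(\gamma)}=\int\frac{\nu_s(dq)}{\gamma+q}.$$

**Theorem 4.1 (Single-letter formula).** *In the dense ensemble, for every $s>0$,*

$$\lim_{n\to\infty}\frac{2}{n^2}\,\mathbb I(Y;A\mid B)=\min_{\gamma>0}\left\{\mathcal I_P(r(\gamma))+\frac12\int\ln\frac{\gamma+q}{\gamma+r(\gamma)}\,\nu_s(dq)\right\}. \tag{3}$$

*The minimizer $\gamma_*$ is unique for all but countably many $s$. Whenever it is unique,*

$$\lim_{n\to\infty}\mathrm{MMSE}_n=\mathrm{mmse}_P(r(\gamma_*)).$$

The proof is in Appendices D and E.

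**Corollary 4.1.** *Let each edge be present with probability $p$, with a weight that has a density.*

- *If $\delta>1-\sqrt{1-p}$, then $\limsup_n\mathrm{MMSE}_n=O(1/s)$ as $s\to\infty$.*
- *If $\delta<1-\sqrt{1-p}$, then $\liminf_n\mathrm{MMSE}_n$ is bounded away from zero, uniformly in $s$.*

*Proof.* By monotonicity in $s$, we may assume that the minimizer is unique. We use $r\,\mathrm{mmse}_P(r)\to p$ as $r\to\infty$ [19]. Put $x=1/(\gamma+r)$. The objective in (3) has $r$-derivative $\frac12(\mathrm{mmse}_P(r)-x)$, as shown in Appendix D.4. Moreover,

$$rx=\int\frac q{\gamma+q}\,\nu_s(dq)\le2\delta-\delta^2.$$

If $2\delta-\delta^2<p$, all stationary points therefore have bounded $r$.

If $p<p'<2\delta-\delta^2$, scaling gives $c>0$ such that $rx\ge p'$ for $r\le cs$. The derivative is then at most $-c'/r$ on $[C,cs]$, and it is bounded above on $(0,C]$. For large $s$ the minimizer satisfies $r\ge cs$, and $\mathrm{mmse}_P(r)\le1/r$. ∎

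## References

1. T. Li, L. Werner, S. H. Low. Learning graphs from linear measurements: fundamental trade-offs and applications. arXiv:1909.05487.
2. G. Dasarathy, P. Shah, B. Bhaskar, R. Nowak. Sketching sparse matrices, covariances, and graphs via tensor products. *IEEE Trans. Inf. Theory*, 2015.
3. C. Musco, I. Ramesh. Nearly instance optimal sparse matrix approximation from matrix-vector products. arXiv:2606.12179.
4. G. Reeves, J. Xu, I. Zadik. The all-or-nothing phenomenon in sparse linear regression. arXiv:1903.05046.
5. J. Scarlett, V. Cevher. Limits on support recovery with probabilistic models. *IEEE Trans. Inf. Theory*, 2017.
6. D. Tse, S. Hanly. Multiaccess fading channels, Part I. *IEEE Trans. Inf. Theory*, 1998.
7. G. Reeves, H. Pfister. The replica-symmetric prediction for compressed sensing with Gaussian matrices is exact. arXiv:1607.02524.
8. J. Barbier, N. Macris, M. Dia, F. Krzakala. Mutual information and optimality of approximate message-passing in random linear estimation. *IEEE Trans. Inf. Theory*, 2020.
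9. K. Takeda, S. Uda, Y. Kabashima, *Europhys. Lett.*, 2006; A. Tulino, G. Caire, S. Verdú, S. Shamai, *IEEE Trans. Inf. Theory*, 2013.
10. J. Barbier, N. Macris, A. Maillard, F. Krzakala. The mutual information in random linear estimation beyond i.i.d. matrices. arXiv:1802.08963.
11. Y. Li, Z. Fan, S. Sen, Y. Wu. Random linear estimation with rotationally-invariant designs: asymptotics at high temperature. arXiv:2212.10624.
12. Y. Xu, A. Maillard, L. Zdeborová, F. Krzakala. Fundamental limits of matrix sensing. arXiv:2503.14121.
13. Z. Fan, R. Ma. Kronecker-product random matrices and a matrix least squares problem. arXiv:2406.00961.
14. A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.
15. F. Guerra, F. Toninelli. The thermodynamic limit in mean field spin glass models. *Comm. Math. Phys.*, 2002.
16. Y. Geng, C. Nair. The capacity region of the two-receiver Gaussian vector broadcast channel with private and common messages. *IEEE Trans. Inf. Theory*, 2014.
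17. H.-B. Chen, J.-C. Mourrat, J. Xia. Statistical inference of finite-rank tensors. *Ann. H. Lebesgue*, 2022.
18. K. Ahn, D. Medarametla, A. Potechin. Graph matrices: norm bounds and applications. arXiv:1604.03423.
19. Y. Wu, S. Verdú. MMSE dimension. *IEEE Trans. Inf. Theory*, 2011.
20. D. Guo, S. Shamai, S. Verdú, *IEEE Trans. Inf. Theory*, 2005; M. Payaró, D. Palomar, *IEEE Trans. Inf. Theory*, 2009.
21. Y. Polyanskiy, Y. Wu. Wasserstein continuity of entropy and outer bounds for interference channels. *IEEE Trans. Inf. Theory*, 2016.
22. A. Bandeira, R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.*, 2016.
23. Z. Bai, J. Silverstein. *Spectral Analysis of Large Dimensional Random Matrices*. Springer, 2010.
24. A. Schrijver. *Combinatorial Optimization*, Chapter 44. Springer, 2003.
25. A. Barron, T. Cover. Minimum complexity density estimation. *IEEE Trans. Inf. Theory*, 1991.

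## Appendix A: The Information in One Measurement

### A.1 Preliminaries

Let $z$ be fresh standard Gaussian noise and let $\mathcal D$ be any side information. The information $\Psi$ that $Lu+z$ carries about $u$, given $\mathcal D$, depends only on $Q=L^\top L$. If $\Gamma$ is the posterior covariance, then [20]

$$D\Psi[\dot Q]=\tfrac12\mathbb E\operatorname{tr}(\Gamma\dot Q),\qquad D(\mathbb E\Gamma)[\dot Q]=-\mathbb E[\Gamma\dot Q\Gamma]. \tag{4}$$

In particular, $\Psi$ is concave in $Q$. For $u,u'\in\mathbb R^k$ we also have

$$\mathbb I(u;u+z\mid\mathcal D)\le\tfrac12\mathbb E\ln\det(I+\operatorname{Cov}(u\mid\mathcal D)), \tag{5}$$

$$|\mathbb I(u;u+z\mid\mathcal D)-\mathbb I(u';u'+z\mid\mathcal D)|\le(k\,\mathbb E|u-u'|^2)^{1/2}. \tag{6}$$

Inequality (6) is a form of [21]. It holds because the derivative of the output entropy along the segment from $u$ to $u'$ is $\mathbb E\langle u'-u,\mathbb E[z\mid\text{output},\mathcal D]\rangle$.

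For a random $n_1\times n_2$ matrix $X$, a *probe of strength $t$* is the pair $(b,\sqrt t\,Xb+z)$, with fresh $b\sim N(0,I/n_2)$. We write

$$\Delta=X-\mathbb E[X\mid\mathcal D],\qquad M(\mathcal D)=\frac1{n_2}\mathbb E[\Delta\Delta^\top\mid\mathcal D],\qquad\phi_w(k)=\frac{k}{1+wk}.$$

*Truncation.* Put $X^0=\sqrt{\lambda n/s}\,(Y-\mathbb EY)$. The rows of (1) are equivalent to probes of $X^0$ of strength $s$. With probability tending to one, $\|X^0\|^2\le\kappa n$, where $\kappa$ is as follows.

- In the dense ensemble, $\kappa=C$ by the Bai–Yin theorem [23]. The same holds for nonsymmetric IID matrices.
- In the sparse ensemble, $\kappa=Cd=o(m)$. Indeed, $\|Y-\mathbb EY\|^2\le C(\max_jd_j+\ln n)$ with probability tending to one [22].

Let $X$ equal $X^0$ on this event and zero otherwise. Since $\|X^0\|_F^2/n^2$ is bounded in $L^2$, we have $\mathbb E\|X-X^0\|_F^2=o(n^2)$. By (6), probing $X$ instead of $X^0$ changes the information by $o(mn)$. It changes $\mathrm{MMSE}_n$ by $o(1)$, because the observations coincide with probability tending to one.

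### A.2 A Fresh Probe Is Almost Gaussian

Assume that $n_1,n_2=\Theta(n)$, $\|X\|^2\le\kappa n$ with $\kappa\ge1$, and $\mathbb E\|X\|_F^2\le Cn^2$.

**Lemma 1.** *Let $0\preceq\Sigma\preceq(C/n)I$ be $\mathcal D$-measurable, and let $b\sim N(0,\Sigma)$ given $(X,\mathcal D)$. Let $\mathcal D^v$ add $(b,\sqrt v\,Xb+z)$ to $\mathcal D$. Put $M=\mathbb E[\Delta\Sigma\Delta^\top\mid\mathcal D]$ and $K_v=\operatorname{Cov}(Xb\mid\mathcal D^v)$. For fixed $t$, write $\partial V=\mathbb E[V\mid\mathcal D^t]-\mathbb E[V\mid\mathcal D]$ and*

$$\eta=\frac\kappa{n^2}\mathbb E\|\partial X\|_F^2+\frac1n\mathbb E\|\partial(X\Sigma X^\top)\|_F^2 .$$

*Then $\mathbb E[K_v\mid\mathcal D]\preceq\phi_v(M)$, and*

$$\int_0^t\mathbb E\operatorname{tr}(\phi_v(M)-K_v)\,dv\le Cn(\eta+\sqrt\eta).$$

*Proof.* Write $b=\Sigma^{1/2}g$ with $g$ standard Gaussian, and put $U=\Delta\Sigma^{1/2}$. The best linear estimator of $Ug$ that ignores $g$ has error covariance $\phi_v(M)$. This proves the first claim.

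Conditionally on $\mathcal D^v$, let $\hat U$ be the mean of $U$, and put $M_v=\sum_j\operatorname{Cov}(U_j)$ and $R_j=\operatorname{Cov}(U_j,Ug)$.

Let $\mathcal J(x)=\mathbb I(U;Ux+z\mid\mathcal D)$. Applying (4) to $Q=xx^\top\otimes I$ gives, in terms of posterior covariances,

$$\frac{\partial^2\mathcal J}{\partial x_j^2}=\mathbb E\operatorname{tr}\big[\operatorname{Cov}(U_j)-\operatorname{Cov}(U_j)\operatorname{Cov}(Ux)-\operatorname{Cov}(U_j,Ux)^2\big].$$

Differentiate $\mathbb E\mathcal J(\sqrt v\,g)$ in $v$, once by (4) and once by the heat equation. The result is

$$\mathbb E\operatorname{tr}K_v=\mathbb E\operatorname{tr}\Big[M_v-vM_vK_v-v\sum_jR_j^2\Big].$$

Together with the first claim, this yields

$$\begin{aligned}\mathbb E\operatorname{tr}(\phi_v(M)-K_v)&\le\mathbb E\operatorname{tr}[(I+vM)(\phi_v(M)-K_v)]\\&=\mathbb E\|\hat U\|_F^2+v\,\mathbb E\operatorname{tr}[(M_v-M)K_v]+v\sum_j\mathbb E\operatorname{tr}R_j^2 .\end{aligned} \tag{7}$$

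For $v\le t$, the observation $\mathcal D^v$ is a degraded version of $\mathcal D^t$. Hence $\mathbb E\|\hat U\|_F^2\le Cn\eta$. By (4), the $v$-derivative of $\mathbb E\|\hat U\|_F^2$ is $\sum_j\mathbb E\|R_j\|_F^2$. The first and third terms of (7) therefore integrate to at most $Cn\eta$.

For the middle term, $M_v-M\preceq N_v:=\mathbb E[UU^\top\mid\mathcal D^v]-M$. Expand $UU^\top$ and use $\|\mathbb E[X\mid\mathcal D]\Sigma\|^2\le C\kappa/n$. This gives $\mathbb E\|N_v\|_F^2\le Cn\eta$. By (4) again,

$$\int_0^t\mathbb E\|K_v\|_F^2\,dv\le\mathbb E\operatorname{tr}K_0\le Cn.$$

Cauchy–Schwarz bounds the integral of the middle term by $Cn\sqrt\eta$. ∎

**Lemma 2.** *Let $\mathcal D_k$ add $k$ probes of strength $t$ to an arbitrary $\mathcal D$. Then*

$$\mathbb I(X;\text{next probe}\mid\mathcal D_k)=\tfrac12\mathbb E\ln\det(I+tM(\mathcal D_k))-\epsilon_k,$$

*where $\epsilon_k\ge0$ and $L^{-1}\sum_{k<L}\epsilon_k\le Cn\sqrt{\kappa/L}$ for all $L\ge\kappa$.*

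*Proof.* By (4), $\epsilon_k$ is half the integral in Lemma 1 with $\Sigma=I/n_2$. Martingale increments are orthogonal, so the successive values of $\eta$ sum to at most $C\kappa$. ∎

## Appendix B: Proof of Theorem 3.1

The upper bound is (2). For the lower bound, we first show that the error matrix in Lemma 2 is almost diagonal.

Let $O_h$ denote the side observations $\sqrt{h\ell}\,Y_e+z_e$, one for each pair.

**Lemma 3.** *For any $\mathcal D$, put $\hat Y=\mathbb E[Y\mid\mathcal D,O_h]$, $\Delta=Y-\hat Y$ and $N=\lambda\,\mathbb E[\Delta^2\mid\mathcal D,O_h]$. Then*

$$\int_0^1\mathbb E\|N-\operatorname{diag}N\|_*\,dh\le Cn\ell^{-1/8}.$$

*Proof.* In this proof $\mathbb E$ also averages over $h\in[0,1]$. Put $v_e=\hat Y_e(1-\hat Y_e)$. Integrating the second identity in (4) gives $\sum_e\mathbb Ev_e^2\le nd/\ell$. Since $\mathbb E[(1-Y_e)\hat Y_e^2]=\mathbb E[\hat Y_ev_e]$, Cauchy–Schwarz gives

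$$\mathbb E\sum_e(1-Y_e)\hat Y_e^2\le nd\,\ell^{-1/2}. \tag{8}$$

Now reveal each pair independently with probability $\varepsilon=\ell^{-1/4}$. Let $R$ be the symmetric indicator matrix of the revealed pairs, and let $\hat Y^+$ be the new posterior mean. It also satisfies (8). By the first identity in (4),

$$\frac\ell4\,\mathbb E\|\hat Y^+-\hat Y\|_F^2=\mathbb I(R\circ Y;O_1\mid\mathcal D,R)\le\varepsilon\,\mathbb H(G)\le C\varepsilon nd\ell . \tag{9}$$

Let $T$ be the matrix sign of $N-\operatorname{diag}N$, with its diagonal then set to zero. Thus $\|T\|\le2$ and $\operatorname{tr}(TN)=\|N-\operatorname{diag}N\|_*$.

The matrix $V=\varepsilon^{-1}(R\circ\Delta)T$ is known after the pairs are revealed, and its average over $R$ is $\Delta T$. Therefore

$$\mathbb E\operatorname{tr}(TN)=\lambda\,\mathbb E\langle\Delta,V\rangle=\lambda\,\mathbb E\langle\hat Y^+-\hat Y,V\rangle. \tag{10}$$

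The variance of $V_{ij}$ over $R$ is at most $\varepsilon^{-1}\sum_k\Delta_{ik}^2T_{kj}^2$. Hence $\mathbb E\|V\|_F^2\le Cnd/\varepsilon$.

On the edges of $G$ the variance is much smaller. Since $T$ has zero diagonal,

$$\sum_{i,j,k}Y_{ij}\Delta_{ik}^2T_{kj}^2\le4\sum_j\max_{k\ne j}(Y^2)_{jk}+4\sum_{i,k}(1-Y_{ik})\hat Y_{ik}^2 .$$

For $k\neq j$, the entry $(Y^2)_{jk}$ is a sum of independent indicators, and its mean is at most $e^{-\ell}d_j$. Thus $\mathbb Ee^{\ell(Y^2)_{jk}}\le e^{d_j}$, and the expected maximum over $k$ is at most $(d_j+\ln n)/\ell$. With (8), this gives $\mathbb E\|Y\circ V\|_F^2\le Cnd$.

Split the last inner product in (10) into edges and non-edges. By (9), the edges contribute at most $C\lambda nd\sqrt\varepsilon$. By (8), the non-edges contribute at most $C\lambda nd(\ell^{-1/2}/\varepsilon)^{1/2}$. Both bounds are $O(n\ell^{-1/8})$. ∎

*Step 1: Allocating capacity.* For a nondecreasing submodular function $f$ with $f(\emptyset)=0$, its polymatroid is

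$$\mathcal P(f)=\Big\{y\ge0:\sum_{e\in\mathcal S}y_e\le f(\mathcal S)\text{ for all }\mathcal S\Big\}.$$

We use two facts due to Edmonds [24]. First, $\mathcal P(f+g)=\mathcal P(f)+\mathcal P(g)$. Second, for $x\ge0$,

$$\max_{y\in\mathcal P(f)}\sum_e\min(x_e,y_e)=\min_{\mathcal S}\Big\{f(\mathcal S)+\sum_{e\notin\mathcal S}x_e\Big\}.$$

Each node's term in $\mathsf C$ is nondecreasing and submodular. Hence there are numbers $\theta_{j,e}\ge0$, for $e\ni j$ with $p_e>0$, such that every set $\mathcal S$ of pairs containing $j$ satisfies

$$\sum_{e\in\mathcal S}\theta_{j,e}p_e\le\ln\Big(1+\lambda\sum_{e\in\mathcal S}p_e\Big). \tag{11}$$

Moreover, with $\theta_e=\sum_{j\in e}\theta_{j,e}$,

$$\sum_e\min\{h_b(p_e),\,m\theta_ep_e/2\}=\min_{\mathcal S}\{\mathsf H(\mathcal S^c)+m\mathsf C(\mathcal S)\}. \tag{12}$$

Singletons in (11) give $\theta_{j,e}\le\lambda$. A random choice of $\mathcal S$ and Jensen's inequality show that (11) remains true when the $p_e$ are replaced by any $v'_e\in[0,p_e]$.

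*Step 2: Passing to posterior variances.* Let $\hat Y_e$ and $v_e\le\hat Y_e$ be the posterior mean and variance under any side information. Fix a node $j$. Put $\bar v_j=\sum_{e\ni j}v_e$ and $\mathcal S_u=\{e\ni j:\theta_{j,e}>u\}$. Then

$$\sum_{e\ni j}\theta_{j,e}v_e\le\int_0^\lambda\min\Big\{\bar v_j,\sum_{e\in\mathcal S_u}p_e\Big\}du+\int_0^\lambda\Big|\sum_{e\in\mathcal S_u}(\hat Y_e-p_e)\Big|\,du .$$

The first integral equals $\sum_e\theta_{j,e}v'_e$, where $v'_e\in[0,p_e]$ is filled in decreasing order of $\theta_{j,e}$ up to total mass at most $\bar v_j$. It is therefore at most $\ln(1+\lambda\bar v_j)$. The second integral has mean at most $\lambda\sqrt{d_j}$. Summing over $j$ gives

$$\sum_e\theta_e\,\mathbb Ev_e\le\sum_j\mathbb E\ln(1+\lambda\bar v_j)+o(n). \tag{13}$$

*Step 3: Replacing measurements.* A *pair test* consists of the observations $\sqrt{\theta_e}\,Y_e+z_e$ for all $e$. Fix $h_0\in(0,1)$, and choose $L$ with $\kappa\ll L\ll m$.

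For $0\le a<m$, consider the data consisting of $O_h$, $a+k$ probes of $X$, and $m-a-1$ pair tests. We average over $h\in[0,h_0]$ and $0\le k<L$.

By (5), one more pair test adds at most $\frac12\sum_e\theta_e\mathbb Ev_e$ nats about $G$. By Lemma 2, one more probe adds $\frac12\mathbb E\ln\det(I+sM)-o(n)$ nats.

The truncation estimate gives $\mathbb E\|sM-N\|_*=o(n)$, and $N_{jj}=\lambda\bar v_j$. The function $\ln\det(I+\cdot)$ is $1$-Lipschitz in nuclear norm on positive semidefinite matrices. Lemma 3 and (13) thus show that the probe adds at least as much as the test, up to $o(n)$ uniformly in $a$.

Sum over $a$. Then remove $O_h$ and the $k$ extra probes, which carry at most $Ch_0mn+CLn$ nats. Since $h_0$ is arbitrary,

$$\mathbb I(G;A\mid B)\ge\sum_e\mathbb I\big(Y_e;\sqrt{m\theta_e}\,Y_e+z\big)-o(mn). \tag{14}$$

*Step 4: The scalar channel.* Consider a Bernoulli$(p)$ input with $p\to0$, at signal-to-noise ratio $2(1+\varepsilon)^2\ln(1/p)$. Thresholding at $(1+\varepsilon/2)\sqrt{2\ln(1/p)}$ errs with probability $o(p)$. The information is therefore $(1-o(1))h_b(p)$.

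By monotonicity and concavity, the information at any ratio $r$ is at least $(1-o(1))\min\{h_b(p),pr/2\}$, uniformly in $r$. Combining this with (12) and (14) proves the theorem. ∎

## Appendix C: Proof of Theorem 3.2

If an estimate $\tilde Y_e$ errs with probability $\epsilon_e$, then

$$\mathbb H(Y_e\mid\tilde Y_e)\le h_b(\epsilon_e)\le\epsilon_e\ln(1/p_e)+p_e. \tag{15}$$

Almost exact recovery thus implies $\mathbb H(G\mid A,B)=o(mn)$. This proves the first assertion.

For the second, we use the argument of [25].

**Lemma 4.** *Let $U$ be a random matrix with finitely many values. From $\mathcal D$ and $k$ fresh observations $(g,\sqrt\lambda\,Ug+z)$, with $g$ standard Gaussian, one can compute $\tilde U$ in the support of $U$ such that*

$$\frac k2\,\mathbb E\ln\det\Big(I+\frac\lambda4(U-\tilde U)(U-\tilde U)^\top\Big)\le\mathbb H(U\mid\mathcal D).$$

*Proof.* Let $q$ be the posterior given $\mathcal D$, and let $f_u$ be the likelihood of the new data. Let $\tilde U$ maximize $q(u)^2f_u$. A Gaussian integral gives

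$$\beta(u,u'):=\mathbb E_u\sqrt{f_{u'}/f_u}=\det\Big(I+\frac\lambda4(u-u')(u-u')^\top\Big)^{-k/2}.$$

By the choice of $\tilde U$,

$$\frac{q(U)}{\beta(U,\tilde U)}\le\sum_{u'}\frac{q(u')\sqrt{f_{u'}/f_U}}{\beta(U,u')}.$$

The right side has mean one. Take logarithms and apply Jensen's inequality. ∎

Assume $\mathsf D(m)=o(mn)$, so that $\mathbb H(G\mid A,B)=o(mn)$. Fix $R>R_0>1$. Put $\mathcal L=\{j:d_j\le Rd\}$ and $\omega(R)=\ln(1+sR)/R$. Since $\omega$ is decreasing,

$$\sum_{j\notin\mathcal L}\ln(1+\lambda d_j)\le n\,\omega(R). \tag{16}$$

*Pairs inside $\mathcal L$.* Call a graph good if $\|(Y-\mathbb EY)_{\mathcal{LL}}\|^2\le CRd$. This has probability $1-o(1)$ by [22]. Let $U=Y$ if $G$ is good, and let $U$ be a fixed good graph otherwise.

Apply Lemma 4 with $\lfloor\varepsilon m/2\rfloor$ new measurements. Singular values decrease on passing to a submatrix, and $\lambda\|(U-\tilde U)_{\mathcal{LL}}\|^2\le CR$. Hence $\mathbb E\|(U-\tilde U)_{\mathcal{LL}}\|_F^2=o(nd)$.

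Good graphs have $O(Rnd)$ edges inside $\mathcal L$. The same estimator, applied to the actual data, therefore gives $\tilde Y$ with $o(nd)$ expected errors inside $\mathcal L$.

*Whole columns.* For $j\in\mathcal L$,

$$\mathbb H(Y_j\mid A,B,\tilde Y)\le\mathbb H(Y_{\mathcal Lj}\mid\tilde Y)+\mathbb H(Y_{\mathcal L^cj}\mid A_j,B,Y_{\mathcal Lj}).$$

By (15), the first terms sum to $o(mn)$. By independence, the second terms sum to $\mathbb H(Y_{\mathcal L^c\mathcal L}\mid A_{\mathcal L},B,Y_{\mathcal{LL}})$. By (16), the omitted columns of $A$ carry at most $mn\,\omega(R)$ nats, so this entropy is at most $mn\,\omega(R)+o(mn)$.

Apply Lemma 4 to each $Y_j^\top$, using the remaining new measurements. The estimates $\check Y_j$ satisfy

$$\sum_{j\in\mathcal L}\mathbb E\ln(1+\lambda|Y_j-\check Y_j|^2/4)\le Cn\,\omega(R)/\varepsilon+o(n).$$

Consider the nodes with $d_j\le R_0d$. Replace $\check Y_j$ by zero if it has more than $4R_0d$ ones. When the true degree is at most $2R_0d$, this does not increase the error and bounds it by $6R_0d$. The opposite event contributes $o(d)$ expected errors per node, by Chebyshev's inequality. The pairs touching these nodes are thus recovered with at most $C(R_0)\,nd\,\omega(R)/\varepsilon+o(nd)$ expected errors.

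*Remaining pairs.* These form a set $\mathcal S$ with

$$\mathsf H(\mathcal S)\le m\mathsf C(\mathcal S)+o(mn)\le mn\,\omega(R_0)+o(mn).$$

Declaring them absent costs at most $Cnd\,\omega(R_0)+o(nd)$ errors. Let $n\to\infty$, then $R\to\infty$, then $R_0\to\infty$. ∎

## Appendix D: Proof of Theorem 4.1

Center $P$ and replace $s$ by a variable $t\ge0$. Add a side channel that shows $\sqrt h\,X_e+z_e$ for each pair. Let $F_n^{\rm sym}(t,h)$ be $2/n^2$ times the total information.

We compare this with a *two-sided model*. There $X$ has $n^2$ IID entries of law $P$, each seen through the side channel. We also observe $m$ probes of $X$, called right probes, and $m$ independent probes of $X^\top$, called left probes. Let $F_n^\square(t,h)$ be the information divided by $n^2$.

By (4), both functions are concave and uniformly Lipschitz in $(t,h)$. At $t=0$ both tend to $\mathcal I_P(h)$. We pass between truncated and untruncated matrices by (6), so that $\|X\|\le C\sqrt n$ whenever needed.

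We bound the symmetric model from above by (3) and from below by the two-sided model. We then solve the two-sided model exactly.

### D.1 Comparing the Two Models

Partition the columns of an $n_1\times n_2$ matrix $X$ into blocks. A *local probe* chooses block $\beta$ with probability $|\beta|/n_2$ and probes that submatrix. Let $M_\beta$ be the matrix $M$ of that submatrix, so that $M=\sum_\beta\frac{|\beta|}{n_2}M_\beta$.

**Lemma 5.** *Let $n_1,n_2=\Theta(n)$, $\|X\|\le C\sqrt n$ and $k\le Cn$. Given any $\mathcal D$, the information in $k$ probes exceeds that in $k$ local probes by at least*

$$\frac k2\,\mathbb E\Big[\ln\det(I+tM)-\sum_\beta\frac{|\beta|}{n_2}\ln\det(I+tM_\beta)\Big]-o(n^2).$$

*The matrices are evaluated at some $\mathcal D^+$ that adds at most $k+\sqrt n$ probes of either kind to $\mathcal D$. The bracket is nonnegative.*

*Proof.* Add a uniformly random number, below $\sqrt n$, of ordinary probes. They carry $o(n^2)$ nats. Now replace the local probes one at a time. Lemma 2 evaluates the ordinary probe up to $o(n)$ on average. Inequality (5) and concavity of $\ln\det$ bound the local one. Take $\mathcal D^+$ where the expected bracket is smallest. ∎

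Let $f_{k,l}(\delta_1,\delta_2)$ be the information per entry in a $k\times l$ two-sided model with Poisson$(\delta_1k)$ left and Poisson$(\delta_2l)$ right probes. Put $f_\infty=\sup_{k,l}f_{k,l}$.

In a model with dimensions $\Theta(n)$, making the probe counts Poisson costs $o(n^2)$. Apply Lemma 5 on both sides, with blocks of fixed sizes $k$ and $l$ and one leftover block on each side. Given the local probe vectors, the submatrices form independent problems.

It follows that $\liminf f_{n_1,n_2}\ge f_{k,l}$ for all $k,l$. Hence $f_{n,n}$ and $f_{n,2n}$ both converge to $f_\infty$. In particular, $F_n^\square$ has a limit $F^\square$.

In the symmetric model, local probes turn each off-diagonal block into a two-sided problem. The same argument gives

$$\liminf_nF_n^{\rm sym}\ge F^\square. \tag{17}$$

### D.2 A Differential Inequality

For $x>0$, let $\gamma=\gamma(t,x)>0$ solve $x=\int(\gamma+tq)^{-1}\nu_1(dq)$. A unique solution exists because $\nu_1$ has an atom at zero. Put

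$$\mathcal H(t,x)=\int\frac{q}{\gamma+tq}\,\nu_1(dq),\qquad\text{so that}\qquad t\mathcal H=1-\gamma x .$$

**Proposition D.1.** *Let $F$ be $F^\square$ or a subsequential limit of $F_n^{\rm sym}$. At every point of $(0,\infty)^2$ where $F$ is differentiable,*

$$2\partial_tF\le\mathcal H(t,2\partial_hF).$$

*Equality holds when $F=F^\square$.*

Fix such a point and put $x=2\partial_hF$ and $\mu=\mu_t$. The gradients of $F_n$ converge there, by concavity. Also $x>0$, since an entry remains uncertain even when all other entries are revealed.

*Stability.* Suppose we add or remove observations, changing the information by at most $\omega n^2$ for every value of $h$. Then the posterior mean changes by at most $(o_\omega(1)+o(1))n^2$ in expected squared Frobenius norm, where $o_\omega(1)\to0$ as $\omega\to0$. Indeed, this squared distance is the difference of the two mean-square errors. After normalization, these errors are $h$-derivatives of concave functions close to $F(t,\cdot)$, which is differentiable at $h$.

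Let $b_a$ be the vectors of the right probes, and put $W=t\sum_ab_ab_a^\top$. These probes are equivalent to observations $y_a=\sqrt{w_a}\,Xu_a+z_a$, in either of two ways:

- (R) $u_a=b_a/|b_a|$ and $w_a=t|b_a|^2$.
- (S) $(w_a,u_a)$ are the nonzero eigenpairs of $W$, in random order and with random signs.

In both cases the observations are exchangeable, and $(u_a)$ is independent of $(w_a)$. Outside an event of exponentially small probability, all $w_a$ lie in $[c,C]$ and $\|\sum_au_au_a^\top\|\le C$. That event contributes $o(1)$ below, and we omit it.

Let $\mathcal D_j$ contain the side channel, any left probes, all $w_a$, and $(u_a,y_a)_{a\le j}$. Put $\Pi_j=I$ in case (R), and $\Pi_j=I-\sum_{a\le j}u_au_a^\top$ in case (S). Given $(X,\mathcal D_j)$, the vector $u_{j+1}$ is uniform on the unit sphere in the range of $\Pi_j$. Define

$$\Sigma_j=\frac{\Pi_j}{\operatorname{tr}\Pi_j},\qquad\Delta_j=X-\mathbb E[X\mid\mathcal D_j],\qquad M_j=\mathbb E[\Delta_j\Sigma_j\Delta_j^\top\mid\mathcal D_j],\qquad\Delta=\Delta_m.$$

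Since $\delta<1$, we have $\Sigma_j\preceq(C/n)I$.

**Lemma 6.** *Let $L=\lfloor\sqrt n\rfloor$. In either representation there is $j\in[m-2L,m-L)$ such that $\mathbb E\|\Delta_j-\Delta\|_F^2=o(n^2)$ and*

$$\frac1{mn}\sum_a\mathbb E|\Delta u_a|^2\ge\mathbb E\,\tau\phi_{w_{j+1}}(M_j)-o(1).$$

*Proof.* The first claim holds for every such $j$, by stability.

Choose $j$ so that the martingale increments of $X/\sqrt n$ and $X\Sigma_{m-2L}X^\top$, from $\mathcal D_j$ to $\mathcal D_{j+1}$, have expected squared Frobenius norm $O(n/L)$. Since $\|X(\Sigma_j-\Sigma_{m-2L})X^\top\|_F^2=O(L)$, the corresponding quantity for $X\Sigma_jX^\top$ is $o(n)$.

Fix $\theta\in(0,1)$. A Gaussian vector with covariance $\Sigma_j$ has the form $\chi u_{j+1}$, where $\chi$ is independent and exponentially concentrated at $1$. Use Lemma 1 with $\Sigma=w_{j+1}\Sigma_j$ and maximal strength $\theta$. Except with exponentially small probability, this observation is a degraded version of $y_{j+1}$. Hence $\eta=o(1)$.

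For some strength in $[\theta^2,\theta]$, the remaining error on $Xu_{j+1}$ is therefore at least $\mathbb E\operatorname{tr}\phi_{w_{j+1}}(M_j)-o(n)$. Here we may divide by $w_{j+1}\ge c$, because the conditional gap in Lemma 1 is nonnegative.

Now keep only $y_1,\dots,y_{j+1}$ among the right probes, and add noise to reduce their strengths to $\theta^3w_a$. Let $\Delta^\theta$ be the resulting error. These data are weaker than those just considered, again up to exponentially small probability. Hence

$$\mathbb E|\Delta^\theta u_{j+1}|^2\ge\mathbb E\operatorname{tr}\phi_{w_{j+1}}(M_j)-o(n).$$

By exchangeability, the same bound holds for every $u_a$ with $a\le j+1$. Sum over $a$, let $\theta\to1$, and use stability. ∎

*The limiting error profile.* Use representation (S), with $j$ from Lemma 6. In the two-sided model, let $W'=W'_j$ be the analogue of $W$ for the left probes. In the symmetric model, let $W'=W$ and $W'_j=\sum_{a\le j}w_au_au_a^\top$. The bilinear form

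$$T_n(f,g)=n^{-2}\,\mathbb E\operatorname{tr}\big(g(W')\Delta f(W)\Delta^\top\big)$$

is symmetric in both models. By (4), $T_n(1,1)\to x$ and $T_n(\mathrm{id},1)\to t\partial_tF$.

Pass to a subsequence along which

$$\mathbb E\,\tau\big(g(W'_j)\varphi(M_j)\big)\to\int g(y)\varphi(k)\,\pi(dy,dk)$$

for all bounded continuous $g,\varphi$. Here $\pi$ is a compactly supported probability measure with first marginal $\mu$. We claim that

$$T_n(f,g)\to T(f,g):=\iint f(w)g(y)\phi_w(k)\,\mu(dw)\,\pi(dy,dk). \tag{18}$$

It suffices to treat continuous $f,g$ with values in $[0,1]$. Exchangeability gives

$$n^2T_n(f,g)=m\,\mathbb E\big[f(w_{j+1})\,|g(W')^{1/2}\Delta u_{j+1}|^2\big]+f(0)\,\mathbb E\|g(W')^{1/2}\Delta\Pi_m\|_F^2 .$$

In the second term, replacing $(W',\Delta,\Pi_m)$ by $(W'_j,\Delta_j,\Pi_j)$ costs $o(n^2)$. This produces the contribution of the atom $w=0$ in (18).

In the first expectation, replacing $W'$ by $W'_j$ costs $O(L)$. Indeed, in the symmetric model $\mathbb E(u_a^\top Xu_{j+1})^2=O(1)$ for each $a$, because the frame is Haar distributed and $\operatorname{tr}X=0$. The linear estimator then bounds this expectation by

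$$\mathbb E\big[f(w_{j+1})\operatorname{tr}\big(g(W'_j)\phi_{w_{j+1}}(M_j)\big)\big].$$

The pair $(W'_j,M_j)$ does not depend on the order of the last $m-j\ge L$ eigenvalues. These form a random sample of the nonzero spectrum. So $w_{j+1}$ is asymptotically independent of that pair, with law $\mu$ conditioned on $(0,\infty)$. We conclude that $\limsup T_n(f,g)\le T(f,g)$.

Lemma 6 gives $T_n(1,1)\to T(1,1)$. The four inequalities for $f,1-f$ and $g,1-g$ thus sum to an equality. This proves (18). In particular, $T$ is symmetric.

*Proof of the inequality in Proposition D.1.* Let $\rho_k$ be the probability measure proportional to $(1+wk)^{-2}\mu(dw)$. Its likelihood ratios are monotone, so it decreases stochastically in $k$.

Put $k_0(y)=1/(\gamma+y)$ and $\mathsf Pf(y)=\int f\,d\rho_{k_0(y)}$. This Markov operator preserves nondecreasing functions, and its density is bounded below. It therefore converges geometrically to a stationary law, whose mean we call $\bar y$. The function

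$$\psi=\sum_{i\ge0}(\mathsf P^i\mathrm{id}-\bar y)$$

is continuous and nondecreasing, and $\psi-\mathsf P\psi=\mathrm{id}-\bar y$. Using $T(1,\psi)=T(\psi,1)$, we obtain

$$T(1,\mathrm{id})=\bar yx+\int\Lambda_y(k)\,d\pi,\qquad\Lambda_y(k)=\int(\psi(w)-\mathsf P\psi(y))\,\phi_w(k)\,\mu(dw).$$

The derivative $\Lambda_y'(k)$ has the sign of $\int\psi\,d\rho_k-\int\psi\,d\rho_{k_0(y)}$. Thus $\Lambda_y$ is largest at $k_0(y)$.

The choice $k=k_0(y)$ gives the kernel $1/(\gamma+w+y)$. This kernel is symmetric and has total mass $x$, so the same identity applies to it. Consequently,

$$2t\partial_tF=2T(1,\mathrm{id})\le\iint\frac{w+y}{\gamma+w+y}\,\mu(dw)\mu(dy)=t\mathcal H(t,x).\qquad∎$$

### D.3 Equality in the Two-sided Model

It suffices to show that $k$ is a function $k(y)$ of $y$ under $\pi$. In that case, symmetry of $T$ gives $\phi_w(k(y))=\phi_y(k(w))$ almost everywhere. Evaluating at the atom $w=0$ gives $k(y)=\phi_y(k(0))$. The condition $T(1,1)=x$ then forces $k(0)=1/\gamma$. Hence $k=k_0$, and equality holds.

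Let $M$ be the matrix $M(\mathcal D)$ for the full data, and put $\bar M=\mathbb E[M\mid W']$.

*Step 1: $\mathbb E\|M-\bar M\|_F^2=o(n)$.* Take two copies $X^1,X^2$ of the model that share their left probe vectors and are otherwise independent. Their matrices $M^1,M^2$ are conditionally IID with mean $\bar M$.

Regard $(X^1,X^2)$ as an $n\times2n$ matrix with two column blocks, and add $\lfloor2\varepsilon n\rfloor$ right probes. If these probes are local, the total information is

$$2n^2f_\infty(\delta,\delta+\varepsilon)+o(n^2).$$

If they are ordinary probes, the total is at most the same quantity. To see this, use Lemma 5 to make the original right probes ordinary as well, and recall that $f_{n,2n}\to f_\infty$. Randomizing the numbers of probes per block costs only $o(n^2)$.

Now apply Lemma 5 to the added probes. Its expected bracket must be $o(n)$. The function $\ln\det(I+tM)$ is strongly concave on $0\preceq M\preceq CI$. Hence

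$$\mathbb E\|M^1(\mathcal D^+)-M^2(\mathcal D^+)\|_F^2=o(n).$$

Each $M^i$ differs from $\mathbb E[M^i(\mathcal D^+)\mid\mathcal D]$ by a matrix between $0$ and $CI$. By stability, the expected trace of this matrix is at most $(o_\varepsilon(1)+o(1))n$. Letting $\varepsilon\to0$ gives $\mathbb E\|M^1-M^2\|_F^2=o(n)$, as required.

*Step 2: $\bar M$ is close to a polynomial in $W'$.* We use the following lemma, proved in Appendix E. Distances are measured in the norm $(n^{-1}\mathbb E\|\cdot\|_F^2)^{1/2}$.

**Lemma 7.** *Let $\Phi(B)$ be a smooth $n\times n$ matrix function of the Gaussian matrix $B$, where $m/n\to\delta$. Suppose that it is invariant under row permutations of $B$, and that it is conjugated by column permutations. Suppose also that, with $\Lambda=C(1+\|B\|/\sqrt n)^C$,*

$$\|\Phi(B)\|\le\Lambda,\qquad\|D\Phi(B)[\dot B]\|_*\le\Lambda n^{-1/2}\|\dot B\|_* .$$

*Then the distance from $\Phi$ to the span of $\{(B^\top B/n)^i:0\le i\le k\}$ tends to zero as $n\to\infty$ and then $k\to\infty$.*

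Let $\Phi_0(Q)=n^{-1}\mathbb E[\Delta\Delta^\top]$ when the data are the right probes and $Q^{1/2}X+Z$. Then $\bar M=\Phi_0(hI+W')$. By (4), the map $-D\Phi_0$ is self-adjoint and preserves positivity.

The same holds for $\Phi_\varepsilon(Q)=\varepsilon^{-1}\int_0^\varepsilon\Phi_0(Q+vI)\,dv$. Moreover, $-D\Phi_\varepsilon[I]\preceq(C/\varepsilon)I$. Therefore

$$\|D\Phi_\varepsilon[uu^\top]\|_*=-u^\top D\Phi_\varepsilon[I]\,u\le C|u|^2/\varepsilon .$$

By spectral decomposition, $\Phi_\varepsilon$ is Lipschitz in nuclear norm. Lemma 7 thus applies to $\Phi_\varepsilon(hI+W')$, as a function of the left probe vectors.

The difference $\bar M-\Phi_\varepsilon(hI+W')$ lies between $0$ and $CI$. Its expected normalized trace is at most $o_\varepsilon(1)+o(1)$, by differentiability of $F$. Hence the conclusion of Lemma 7 holds for $\bar M$.

*Step 3: Conclusion.* Put $\sigma(k)=\int\phi_w(k)\,\mu(dw)$ and $\zeta(y)=\mathbb E_\pi[\sigma(k)\mid y]$. By (18),

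$$\mathbb E\,\tau\big((W')^i\bar M\big)\to\int y^i\zeta(y)\,\mu(dy).$$

So the best polynomial approximations of $\bar M$ in Step 2 converge to the polynomial projections of $\zeta$ in $L^2(\mu)$. Since $\phi_t$ is Lipschitz on $[0,\infty)$, it follows that $\mathbb E\,\tau\phi_t(\bar M)\to\int\phi_t(\zeta)\,d\mu$.

Now use Lemma 6 in representation (R). There $w_a\to t$ and $M_j\succeq\mathbb E[M\mid\mathcal D_j]$. With Step 1, this gives

$$T(\mathrm{id},1)\ge\delta t\int\phi_t(\zeta(y))\,\mu(dy).$$

The Marchenko–Pastur equation [23] reads $\int w\phi_w(k)\,\mu(dw)=\delta t\,\phi_t(\sigma(k))$. Therefore (18) also gives

$$T(\mathrm{id},1)=\delta t\int\phi_t(\sigma(k))\,d\pi.$$

Since $\phi_t$ is strictly concave, Jensen's inequality forces $\sigma(k)=\zeta(y)$ almost surely. Since $\sigma$ is strictly increasing, $k$ is a function of $y$. This completes the proof of Proposition D.1. ∎

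### D.4 Solving the Equation

Implicit differentiation shows that $\partial_x\mathcal H$ is the mean of $q$ under the law proportional to $(\gamma+tq)^{-2}\nu_1(dq)$. This mean lies in $(0,2\delta]$ and increases with $\gamma$. Thus $\mathcal H$ is strictly increasing and concave in $x$.

Direct differentiation verifies that

$$J(t,x):=\int_0^t\mathcal H(v,x)\,dv=\int\ln(\gamma+tq)\,\nu_1(dq)+\ln x+1-\gamma x,\qquad\partial_xJ=\frac1x-\gamma=:r(t,x).$$

For $t>0$, the function $r$ decreases strictly from $2\delta t$ to $0$ as $x$ increases. Put $J^*(r)=\sup_x\{J(t,x)-rx\}$. We claim that both models converge to

$$\min_{0<r<2\delta t}\big\{\mathcal I_P(h+r)+\tfrac12J^*(r)\big\}. \tag{19}$$

At $(t,h)=(s,0)$ this is (3). The objective has derivative $\frac12(\mathrm{mmse}_P(h+r)-x)$. Its minimum is therefore attained, and the minimizers stay in a compact set under small changes of the parameters.

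*Upper bound.* Let $F$ be a subsequential limit of $F_n^{\rm sym}$, and fix $x>0$. Proposition D.1 and concavity of $\mathcal H$ give, almost everywhere,

$$\partial_tF-\partial_x\mathcal H(t,x)\,\partial_hF\le\tfrac12\big[\mathcal H(t,x)-x\,\partial_x\mathcal H(t,x)\big].$$

Integrate along the curve $v\mapsto(v,\,h+r(t,x)-r(v,x))$. This is legitimate for almost every $h$, by Fubini's theorem. We obtain $F(t,h)\le\mathcal I_P(h+r)+\frac12J^*(r)$ at $r=r(t,x)$. Continuity extends the bound to all $h\ge0$.

*Lower bound.* Let $F=F^\square$, and start from $(t,h)$ with $h>0$. Move backward in time in steps of size $\varepsilon$, as follows. At $(t_i,h_i)$, put $x_i=2\partial_hF$ and $v_i=\partial_x\mathcal H(t_i,x_i)$, and move to $(t_i-\varepsilon,h_i+\varepsilon v_i)$.

Points of differentiability are dense and $F$ is Lipschitz. We may therefore perturb every point to such a point, at an arbitrarily small total cost.

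Concavity of $F$, Proposition D.1 and concavity of $\mathcal H$ give, for every $x>0$,

$$F(t_i,h_i)-F(t_{i+1},h_{i+1})\ge\tfrac\varepsilon2\big[\mathcal H(t_i,x_i)-v_ix_i\big]\ge\tfrac\varepsilon2\big[\mathcal H(t_i,x)-v_ix\big].$$

Sum over the steps, and let $\varepsilon\to0$ along a subsequence with $\sum_i\varepsilon v_i\to r\in[0,2\delta t]$. Taking the supremum over $x$ yields $F(t,h)\ge\mathcal I_P(h+r)+\frac12J^*(r)$.

The function $J^*$ is convex and lower semicontinuous, so its endpoint values are limits of interior values. Hence $F^\square$ is at least (19), also at $h=0$ by continuity. Together with (17), this proves (19) for both models.

### D.5 The Mean-square Error

Where the limit (3) is differentiable in $s$, its derivative equals $\frac12\mathcal H(s,x)$ at every minimizer. Since $\mathcal H$ is strictly increasing in $x$, the minimizer is then unique. By concavity, this covers all but countably many $s$.

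Assume that the minimizer is unique, and let $r_*$ be its value of $r$. Let $e(j,h)$ be the error per entry given $j$ probes and the side channel. Concavity gives

$$e(m,0)\ge\frac2h\big[F_n^{\rm sym}(s,h)-F_n^{\rm sym}(s,0)\big].$$

Let $n\to\infty$ and then $h\to0$. By (19), $\liminf_n e(m,0)\ge\mathrm{mmse}_P(r_*)$.

For the reverse bound, let $\mathcal D_j$ consist of the first $j$ probes, and let $O$ be the side channel. Then

$$\mathbb I(O;\text{probe }j+1\mid\mathcal D_j)=\mathbb I(X;\text{probe}\mid\mathcal D_j)-\mathbb I(X;\text{probe}\mid\mathcal D_j,O).$$

Apply Lemma 2 to the first term on the right, and apply (5) and Jensen's inequality to the second. Since $\mathbb E[M(\mathcal D_j,O)\mid\mathcal D_j]\preceq M(\mathcal D_j)\preceq CI$, the difference is at least

$$cn\,[e(j,0)-e(j,h)]-\epsilon_j.$$

Put $m'=\lfloor(1-\varepsilon)m\rfloor$. Over $m'\le j<m$, the left sides sum to at most $\mathbb I(X;O)\le Chn^2$. Since $e$ is nonincreasing in $j$,

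$$e(m,0)\le e(m',h)+Ch/\varepsilon+o(1).$$

Let $r_\varepsilon$ minimize (19) at $h=0$ and sampling ratio $(1-\varepsilon)\delta$. Concavity in $h$ and (19) give $\limsup_ne(m',h)\le\mathrm{mmse}_P(r_\varepsilon)$. Finally let $h\to0$ and then $\varepsilon\to0$. Uniqueness gives $r_\varepsilon\to r_*$, which completes the proof of Theorem 4.1. ∎

## Appendix E: Proof of Lemma 7

Use the inner product $\langle\Phi,\Psi\rangle=n^{-1}\mathbb E\operatorname{tr}(\Phi^\top\Psi)$. The derivative bound gives $n^{-1}\sum_{a,i}\mathbb E\|\partial\Phi/\partial B_{ai}\|_F^2\le C$. Hence the Hermite components of $\Phi$ of degree above $2k$ have total squared norm at most $C/k$. It remains to treat the components of bounded degree.

A *shape* $\alpha$ is a bipartite multigraph on row vertices and column vertices. It has two marked column vertices $i_1,i_2$, possibly equal, and no unmarked isolated vertex. If it has $v$ vertices and edge multiplicities $\alpha_{ai}$, define

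$$\Xi_\alpha=n^{(1-v)/2}\sum_\iota\ \prod_{a,i}\mathrm{He}_{\alpha_{ai}}(B_{\iota(a)\iota(i)})\ e_{\iota(i_1)}e_{\iota(i_2)}^\top .$$

The sum runs over injective labelings of the vertices by rows and columns of $B$.

For nonisomorphic shapes these matrices are orthogonal, and their norms are bounded above and below. Those with at most $2k$ edges span the polynomials of degree at most $2k$ that have the stated symmetries. We show that $\langle\Phi,\Xi_\alpha\rangle\to0$ unless $\alpha$ is a simple path from $i_1$ to $i_2$.

*Case 1: The marks lie in different components.* Color the labels red or blue at random. Keep the labelings in which the component of $i_1$ is red and all other vertices are blue.

This writes $\Xi_\alpha$ as $2^vn^{(1-v)/2}$ times an average of rank-one matrices $uu'^\top$. Given the coloring, $u$ and $u'$ are independent, and Hermite orthogonality gives $\mathbb E|u|^2|u'|^2\le Cn^v$. Thus $\mathbb E\|\Xi_\alpha\|_*^2\le Cn$, and $\langle\Phi,\Xi_\alpha\rangle=O(n^{-1/2})$.

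*Case 2: The marks are connected, but $\alpha$ is not a simple path between them.* Fix a simple path between the marks. Choose an edge $(a_0,i_0)$ outside it, counting multiplicities.

Let $\xi\in\{\pm1\}^m$ and $\xi'\in\{\pm1\}^n$ be independent random signs. Define $U$ as $\Xi_\alpha$, with the multiplicity of that edge lowered by one and with the factor $\xi_{\iota(a_0)}\xi'_{\iota(i_0)}$ inserted. Gaussian integration by parts gives

$$|\langle\Phi,\Xi_\alpha\rangle|=|\langle D\Phi[\xi\xi'^\top],U\rangle|\le Cn^{-1/2}\,\mathbb E[\Lambda\|U\|].$$

Expand $\mathbb E\operatorname{tr}[(UU^\top)^2]$ over four labeled copies of the shape. The first copy shares its label of $i_1$ with the fourth, and its label of $i_2$ with the second. In a nonzero term, each label occurs in at least two copies, because every unmarked vertex carries an edge or a sign.

Suppose that each label occurs in exactly two copies. Each edge of the fixed path in the first copy must also occur in another copy. Starting from $i_1$, it follows that the whole path is shared with the fourth copy. The label of $i_2$ then occurs in three copies, a contradiction.

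A nonzero term therefore uses at most $2v-1$ labels, and

$$\mathbb E\|U\|^4\le Cn^{2-2v}n^{2v-1}=Cn.$$

Hence $\langle\Phi,\Xi_\alpha\rangle=O(n^{-1/4})$.

There are exactly $k+1$ path shapes with at most $2k$ edges. We have shown that the part of $\Phi$ of degree at most $2k$ is within $o(1)$ of their span.

The same conclusion applies to the $k+1$ matrices $(B^\top B/n)^i$ with $0\le i\le k$, since they satisfy the hypotheses of the lemma. Their Gram matrix has a nonsingular limit, because the Marchenko–Pastur law has infinite support. The two spans therefore coincide asymptotically, which proves the lemma. ∎
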